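\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Mis}{\mathsf{Mis}}
\newcommand{\bgap}{b_{\mathrm{gap}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\hv}{\widehat v}
\newcommand{\alg}{\texttt{Throttle}}

\title{The Exact Price of Uniform-PAC Guarantees\\ in Constrained and Unconstrained MDPs}
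\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much harder Uniform-PAC learning is than regret minimization in online constrained Markov decision processes (CMDPs).
Existing Uniform-PAC algorithms are built for one problem class at a time.
We determine the worst-case price over all classes, for agents that may draw a policy at random at the start of an episode.
A black-box reduction turns any algorithm with $\tO(\sqrt K)$ cancellation-free regret and violation into one that makes $\tO(\eps^{-(3+\sqrt5)/2})$ mistakes of size $\eps$, for all $\eps$ at once.
On some classes, no algorithm has a smaller exponent.
If the regret is $\tO(\sqrt{CK})$ and the policy values have metric entropy $\tO(L)$, the bound improves to $\tO((C+\sqrt{CL})\eps^{-2})$ for a fixed Slater margin, and this is again optimal.
More generally, we find the exact exponent for every regret rate $K^{1-1/\alpha}$ with $\alpha\ge2$ and every polynomial growth of the entropy.
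The reduction preserves zero constraint violation.
Finally, we show that a Uniform-PAC bound of $\tO(\eps^{-2})$ can coexist with an optimal per-episode rate of only $k^{-1/3+o(1)}$, and that no horizon-independent exponent is possible for agents restricted to Markov policies.
\end{abstract}

\section{Introduction}

This paper concerns the guarantees that an agent can offer while it explores an unknown constrained Markov decision process (CMDP), in which it must maximize one expected return and keep several others above given thresholds \citep{altman,efroni}.
Most of the theory bounds the regret, which says little about late behavior: an algorithm with optimal regret may deploy a very poor policy infinitely often.
The Uniform-PAC criterion of \citet{dann17} excludes this.
It bounds, for all $\eps$ simultaneously, the number of episodes in an infinite run whose policy is more than $\eps$ away from optimality or feasibility.
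A bound of $\tO(\eps^{-\alpha})$ implies convergence, an $(\eps,\delta)$-PAC bound for each $\eps$, and regret $\tO(K^{1-1/\alpha})$ after $K$ episodes.

\begin{table}[tb]
\centering\small
\caption{Dependence of Uniform-PAC bounds on $\eps$. The last four rows concern arbitrary classes of CMDPs with regret and violation $\tO(\sqrt{CK})$. The entropy $\cH$ is defined in Section~\ref{sec:setup} and the exponent $\beta$ in \eqref{eq:beta}. Logarithmic factors and the Slater margin are omitted. ``Tight'' means that a matching lower bound holds on some class of the stated kind.}
\label{tab}
\begin{tabular}{llll}
\toprule
Problem class & Source & Policies & Bound\\
\midrule
Tabular MDPs & \citet{dann17} & Markov & $\eps^{-2}$\\
Linear MDPs & \citet{he} & Markov & $\eps^{-2}$\\
Tabular CMDPs & \citet{kitamura24} & Markov & $\eps^{-7}$\\
\midrule
Any class with $\cH(r)=\tO(L)$ & Theorem~\ref{thm:param} & mixed & $(C+\sqrt{CL})\,\eps^{-2}$, tight\\
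Any class with $\cH(r)=\tO(r^{-p})$ & Theorem~\ref{thm:main} & mixed & $\eps^{-\beta(2,p)}$, tight\\
Any class & Theorem~\ref{thm:main} & mixed & $\eps^{-(3+\sqrt5)/2}$, tight\\
Some class of horizon $H$ & Theorem~\ref{thm:markov} & Markov & exponent at least $H-3$\\
\bottomrule
\end{tabular}
\end{table}

Results in the opposite direction have been obtained one class at a time, each with its own confidence bounds \citep{dann17,he,wu23}.
For tabular CMDPs, \citet{kitamura24} gave the first Uniform-PAC algorithm, a regularized policy gradient primal-dual method.
Its bound scales as $\eps^{-7}$ and yields regret $K^{6/7}$, although $\sqrt K$ is attainable.
They asked whether this loss is inherent to primal-dual methods, and left zero violation and function approximation to future work.
Behind these problems lies a question that, to our knowledge, is open even without constraints:

\begin{center}
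\emph{If a class of problems can be learned with a given regret,\\ what is the best Uniform-PAC bound that it must admit?}
\end{center}

We answer it with matching upper and lower bounds, summarized in Table~\ref{tab}.
Our algorithm, \alg, runs an arbitrary no-regret algorithm in slow motion.
It mixes each proposed policy with a reliable older policy, and it gives the proposal less weight when a forecast suggests that it is bad.
With $\sqrt K$ regret and no further assumption, the resulting exponent is $(3+\sqrt5)/2\approx2.618$, the square of the golden ratio.
As the entropy of the policy values grows more slowly, the exponent decreases continuously to $2$.
The lower bounds hold for all algorithms, not only for reductions, so they show that Uniform-PAC learning is a strictly harder \emph{problem} than regret minimization.

The upper bounds apply to existing methods without changing their analysis.
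They give $\tO(\eps^{-2})$ bounds for tabular CMDPs from a primal-dual method or from a zero-violation method, and an $O(\eps^{-2.62})$ bound with zero violation for linear CMDPs.
Unlike the algorithm of \citet{kitamura24}, ours plays mixtures of policies.
We prove that any result of this generality has to go beyond Markov policies.
Appendix~\ref{app:related} discusses further related work and the ideas that we borrow.

\section{Preliminary}

We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$.
The notation $\tO$ hides factors polylogarithmic in the quantities involved and in $1/\delta$.

\paragraph{Constrained Markov Decision Processes.}
An episodic CMDP $M=(\mathcal X,\mathcal A,H,P,(r^n)_{n=0}^N,b,x_1)$ consists of measurable state and action spaces, a horizon, transition kernels, an objective reward $r^0$, constraint rewards $r^1,\dots,r^N$, thresholds $b\in[0,1]^N$, and an initial state.
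The case $N=0$ is an ordinary MDP.
Rewards are scaled so that every return $y^n=\sum_{h=1}^Hr_h^n(x_h,a_h)$ lies in $[0,1]$.
If per-step rewards lie in $[0,1]$, this amounts to dividing by $H$.

\paragraph{Policies and Values.}
A policy is \emph{Markov} if its action distribution depends only on the current step and state.
A \emph{mixture} of finitely many policies draws one of them at the start of the episode and follows it.
We fix a policy set $\Pi$ that contains the Markov policies and is closed under mixtures.
The value vector $v_M(\pi)=\E_{M,\pi}[(y^0,\dots,y^N)]$ is linear under mixing.
A policy is \emph{feasible} if $v^n_M(\pi)\ge b^n$ for all $n\in[N]$.
We assume that one exists, and write $v_M^\star$ for the supremum of $v^0_M$ over feasible policies.

\subsection{Learning Problem Setup}\label{sec:setup}

The agent knows a class $\cM$ of CMDPs that differ only in their transitions, and faces an unknown $M\in\cM$.
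In episode $k$ it announces a policy $\pi^k\in\Pi$, which may depend on all earlier observations and internal randomness.
It then observes a fresh trajectory of $\pi^k$, including the component drawn if $\pi^k$ is a mixture.

A set $\mathcal F$ of maps $\Pi\to[0,1]^{N+1}$ is an \emph{$r$-cover} if every $M\in\cM$ has some $f\in\mathcal F$ with $\sup_\pi\|f(\pi)-v_M(\pi)\|_\infty\le r$.
The \emph{value entropy} $\cH(r)$ is the logarithm of the least size of an $r$-cover.
Clearly $\cH(r)\le\ln|\cM|$.
If the trajectory law is Lipschitz in total variation with respect to a bounded parameter in $\mathbb R^d$, uniformly over policies, then $\cH(r)=\tO(d)$.
For example, $\cH(r)=\tO(X^2AH)$ for CMDPs with $X$ states and $A$ actions.

The next assumption is needed only in the results that use the entropy. We set $\bgap=1$ when $N=0$.

\begin{assumption}[Slater Margin]\label{as:slater}
There is a known $\bgap\in(0,1]$ such that every $M\in\cM$ has a policy with $v_M^n\ge b^n+\bgap$ for all $n\in[N]$.
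\end{assumption}

\subsection{Performance Measure}

The \emph{loss} of a policy is the larger of its optimality gap and its constraint violation:
\[
\Delta(\pi)=\max\Big\{0,\ v_M^\star-v_M^0(\pi),\ \max_{n\in[N]}\big(b^n-v_M^n(\pi)\big)\Big\}\in[0,1].
\]
It is convex under mixing. The number of $\eps$-mistakes in an infinite run is $\Mis(\eps)=\sum_{k\ge1}\one\{\Delta(\pi^k)>\eps\}$.

\begin{definition}[Uniform-PAC]
An algorithm is \emph{Uniform-PAC} on $\cM$ for $\delta$ with bound $F:(0,1]\to[1,\infty)$ if, in every $M\in\cM$,
\[
\PP\big(\Mis(\eps)\le F(\eps)\text{ for all }\eps\in(0,1]\big)\ge1-\delta .
\]
\end{definition}

\begin{definition}[Regret Exponent]\label{def:regret}
Let $\alpha\ge2$ and $C\ge1$. The class $\cM$ has \emph{regret exponent $\alpha$ with constant $C$} if some \emph{base algorithm}, given $K$ and $\delta\le1/2$, satisfies in every $M\in\cM$, with probability at least $1-\delta$,
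\[
\sum_{k=1}^K\Delta(\pi^k)\le R(K,\delta)=\tO\big(C^{1/\alpha}K^{1-1/\alpha}\big).
\]
\end{definition}

Errors in different episodes cannot cancel in this definition.
A Uniform-PAC bound $\tO(C\eps^{-\alpha})$ implies exactly this regret bound \citep{dann17,kitamura24}.
Our subject is the converse.

\section{The Throttle Algorithm}\label{sec:alg}

\alg{} (Algorithm~\ref{alg}) works in epochs $j=1,2,\dots$ with
\[
\eps_j=2^{-j},\qquad \delta_j=\frac{\delta}{4j(j+1)},\qquad
T_j=\min\big\{T\in\mathbb N:\ T\ge\eps_j^{-2}\ln(2/\delta_j),\ R(T,\delta_j)\le\eps_jT\big\}.
\]
In epoch $j$ it simulates $T_j$ episodes of the base algorithm.
We call these simulated episodes \emph{steps} and number them consecutively over all epochs.
The algorithm has three ingredients:
(i) diluted execution of the base algorithm's proposals,
(ii) value forecasts with finitely many errors at each scale,
and (iii) a schedule that trades small mistakes against large ones.

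\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a base algorithm, $\delta\in(0,1)$, a schedule $(\tau_j,\eta_j)_{j\ge1}$, any policy $\mu_1$. Set $u_1=1$.
\FOR{$j=1,2,\dots$}
\STATE Start a new copy of the base algorithm with inputs $(T_j,\delta_j)$.
\FOR{each of the next $T_j$ steps $i$}
\STATE Receive a proposal $\pi_i$ from the base algorithm.
\STATE Compute $\hv_i$ by \eqref{eq:forecast}, and $\hD_i$ and $q_i$ by \eqref{eq:q}.
\STATE Announce $(1-q_i)\mu_j+q_i\pi_i$ in every episode until the component $\pi_i$ is drawn.
\STATE Pass that last trajectory to the base algorithm, and apply \eqref{eq:capital} to its return vector $y_i$.
\ENDFOR
\STATE Let $\mu_{j+1}$ be the uniform mixture of this epoch's proposals.
\STATE Let $u_{j+1}$ be $2\eps_j$ plus the average of this epoch's returns $y_i^0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Diluted Execution.}
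By convexity, the average $\mu_j$ of the previous epoch's proposals has loss at most $2\eps_j$.
Giving a proposal weight $q$ scales its contribution to the loss by $q$, but the step then lasts $1/q$ episodes on average.
Trajectories of $\mu_j$ are discarded, so the base algorithm sees exactly the interaction for which it was designed.

\paragraph{Uniform-PAC Value Forecasts.}
For $m\ge1$ let $\mathcal F_m$ be a smallest $2^{-m}$-cover.
Each pair $(m,f)$ with $f\in\mathcal F_m$ is a \emph{bettor} with initial capital $c_{m,f}=1/(m(m+1)|\mathcal F_m|)$, so the total capital is $1$.
In epoch $j$ the bettors with $m\le j$ are active.
Let $\Phi_m(w)=\frac12(\|w\|_\infty-2^{-m})_+^2$, and forecast
\begin{equation}\label{eq:forecast}
\hv_i\in\mathop{\mathrm{argmin}}_{v\in[0,1]^{N+1}}\ \sum_{m\le j}\sum_{f\in\mathcal F_m}c_{m,f}\,\Phi_m\big(f(\pi_i)-v\big).
\end{equation}
Clipping to the cube does not increase this convex objective, so $\hv_i$ also minimizes it over $\mathbb R^{N+1}$.
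Hence there are subgradients $\psi_{m,f}\in\partial\Phi_m(f(\pi_i)-\hv_i)$ with $\sum_{m\le j,f} c_{m,f}\psi_{m,f}=0$.
We fix them before seeing $y_i$, and then update the active bettors by
\begin{equation}\label{eq:capital}
c_{m,f}\leftarrow c_{m,f}\Big(1+\tfrac14\langle\psi_{m,f},\,y_i-\hv_i\rangle\Big).
\end{equation}
The total capital never changes, as in defensive forecasting \citep{vovk}.
A bettor abstains when its disagreement with the forecast is below its own resolution.
This keeps the approximation error of a cover from accumulating over an infinite run.

\paragraph{Choosing the Weights.}
The number $u_j$ is an upper estimate of $v_M^\star$. We set
\begin{equation}\label{eq:q}
\hD_i=\max\Big\{0,\ u_j-\hv_i^0,\ \max_{n\in[N]}(b^n-\hv_i^n)\Big\},\qquad
q_i=\begin{cases}\eta_j/\tau_j&\text{if }\hD_i\le\tau_j,\\ \eps_j/\hD_i&\text{otherwise.}\end{cases}
\end{equation}
A schedule is \emph{admissible} if $\eps_j\le\eta_j\le\tau_j$, the sequence $\eta_j$ decreases to zero, the ratio $\tau_j/\eta_j$ is nondecreasing, and one of the following holds.
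\begin{itemize}
\item \emph{Forecast mode:} $\tau_j\ge32\eps_j/\bgap$ for all $j$, the entropy is finite, and Assumption~\ref{as:slater} holds.
\item \emph{Blind mode:} $\tau_j=1$ for all $j$. In this mode we skip the forecasts and set $q_i=\eta_j$.
\end{itemize}

To see where the golden ratio comes from, take $\alpha=2$ and a blind epoch with accuracy $\eps$ and weight $q$.
The epoch lasts $\eps^{-2}/q$ episodes, each of which may have loss of order $\eps$.
It may also contain $1/\eps$ proposals of constant loss, which cause $1/(\eps q)$ mistakes of order $q$.
A bound $F(x)=x^{-\beta}$ therefore needs both $\eps^{-2}/q\le\eps^{-\beta}$ and $1/(\eps q)\le q^{-\beta}$.
Such a $q$ exists exactly when $(\beta-2)(\beta-1)\ge1$.

\section{Uniform-PAC Analysis}

Let $\alpha\ge2$ and $p\in[0,\infty]$. If $p\le\alpha-2$, set $\beta(\alpha,p)=\alpha$. Otherwise let $\beta(\alpha,p)$ be the solution $\beta>\alpha$ of
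\begin{equation}\label{eq:beta}
\beta-\alpha=(\alpha-1)\Big(\frac1{\beta-1}-\frac1{p+1}\Big).
\end{equation}
The left side increases with $\beta$ and the right side decreases, so the solution is unique. It is smaller than $\alpha+1$.
We read the condition $\cH(r)=\tO(r^{-p})$ as vacuous when $p=\infty$.

\begin{theorem}[Exact Exponent]\label{thm:main}
Let $\alpha\ge2$, $p\in[0,\infty]$ and $\beta=\beta(\alpha,p)$.
\begin{enumerate}
\item[(a)] Let $\cM$ have regret exponent $\alpha$ and $\cH(r)=\tO(r^{-p})$, and let Assumption~\ref{as:slater} hold if $p<\infty$. For every $\delta$, \alg{} with a suitable schedule is Uniform-PAC with $F(\eps)=\tO(\eps^{-\beta})$. The hidden constant depends on the class.
\item[(b)] There is a class with $N=0$, $H=2$, regret exponent $\alpha$ and $\cH(r)=\tO(r^{-p})$ on which no algorithm is Uniform-PAC for $\delta=1/100$ with $F(\eps)=O(\eps^{-\gamma})$, for any $\gamma<\beta$.
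\end{enumerate}
\end{theorem}

Thus the regret exponent always carries over if and only if $p\le\alpha-2$.
For $\sqrt K$ regret,
\[
\beta(2,p)=1+\frac{t+\sqrt{t^2+4}}2\quad\text{with }t=\frac p{p+1},
\qquad\text{so}\qquad \beta(2,0)=2,\quad\beta(2,\infty)=\frac{3+\sqrt5}2 .
\]
Finite and parametric classes have $p=0$. For them, we also determine the leading factor.

\begin{theorem}[Exact Leading Factor]\label{thm:param}
Let $C,L\ge1$.
\begin{enumerate}
\item[(a)] Let $\cM$ have regret $\tO(\sqrt{CK})$ and $\cH(r)=\tO(L)$, and let Assumption~\ref{as:slater} hold. For every $\delta$, \alg{} with a suitable schedule is Uniform-PAC with
\[
F(\eps)=\tO\Big(\big(\bgap^{-1/2}C+\sqrt{CL}\big)\,\eps^{-2}\Big).
\]
\item[(b)] There is a class with $N=0$, $H=2$, regret $O(\sqrt{CK}\ln(2K/\delta))$ and $\cH(r)=O(L\ln(2CL/r))$ with the following property. For every Uniform-PAC bound $F$ for $\delta=1/100$ and every $D\in\{2^{-4},2^{-5},\dots\}$, some $\eps\in[D/(2L),2D]$ has $F(\eps)\ge c\,(C+\sqrt{CL})\,\eps^{-2}$. Here $c>0$ is an absolute constant.
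\end{enumerate}
\end{theorem}

In particular, for unconstrained classes with $L\le C$, a Uniform-PAC guarantee costs only logarithmic factors.

The next two results show that the reduction cannot be strengthened in two natural ways.
The first concerns the uniform last-iterate guarantee of \citet{liu24}, which bounds the loss of every single episode.

\begin{theorem}[Per-Episode Rates]\label{thm:uli}
Let $\alpha\ge2$.
\begin{enumerate}
\item[(a)] On every class with regret exponent $\alpha$, \alg{} with a suitable schedule satisfies $\Delta(\pi^k)=\tO(k^{-1/(\alpha+1)})$ for all $k$, with probability at least $1-\delta$.
\item[(b)] There is a class with $N=0$, $H=2$, regret exponent $\alpha$ and $\cH(r)=O(\ln^2(2/r))$ on which no algorithm guarantees, with probability $0.99$, that $\Delta(\pi^k)=O(k^{-1/\gamma})$ for all $k$, for any $\gamma<\alpha+1$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, the class in (b) admits a Uniform-PAC bound $\tO(\eps^{-\alpha})$.
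Hence regret, Uniform-PAC and per-episode guarantees form a strict hierarchy of problems.
The second result concerns the use of mixtures.

\begin{theorem}[Markov Policies Do Not Suffice]\label{thm:markov}
For every $H\ge5$ there is a class of MDPs of horizon $H$ on which deterministic Markov policies achieve regret $O(\sqrt K\ln(1/\delta))$, but no algorithm that announces only Markov policies is Uniform-PAC for $\delta=1/100$ with $F(\eps)=O(\eps^{-\gamma})$, for any $\gamma<H-3$.
\end{theorem}

Parts (a) are proved in Appendix~\ref{app:upper}, and all lower bounds in Appendix~\ref{app:lower}.

We now apply the upper bounds.
Each algorithm cited below is known to satisfy Definition~\ref{def:regret} in its setting, with $\alpha=2$ and $C$ polynomial in the problem parameters.
An additive term $C_0$ in a published regret bound can be absorbed into $C$, because $\min\{K,C_0\}\le\sqrt{C_0K}$.
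The algorithms in items 2 and 3 also play only feasible policies, with the same probability.

\begin{corollary}\label{cor}
Up to factors polynomial in the problem parameters, \alg{} achieves the following Uniform-PAC bounds.
\begin{enumerate}
\item $\tO(\eps^{-2})$ for tabular CMDPs under Assumption~\ref{as:slater}, with the primal-dual policy optimization method of \citet{stradi} as its base.
\item $\tO(\eps^{-2})$ with no violation in any episode, for tabular CMDPs with one constraint and a known strictly feasible policy and margin, with OptPess-LP \citep{liu21} as its base.
\item $\tO(\eps^{-(3+\sqrt5)/2})$ with no violation in any episode, for linear CMDPs under the same conditions, with the method of \citet{kitamura25} as its base.
\item $\tO(\eps^{-2})$ for undercomplete weakly revealing POMDPs, viewed as MDPs on histories, with optimistic maximum likelihood \citep{liu22} as its base.
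\end{enumerate}
\end{corollary}

\begin{proof}
The classes in items 1, 2 and 4 are parametric, so Theorem~\ref{thm:param}(a) applies.
Item 3 uses Theorem~\ref{thm:main}(a) with $p=\infty$.
In items 2 and 3, take $\mu_1$ to be the known feasible policy.
When all copies of the base algorithm succeed, every announced policy is a mixture of feasible policies and hence feasible.
\end{proof}

\section{Conclusion}

We determined the best Uniform-PAC bound that follows from a regret bound and the metric entropy of policy values.
For parametric classes the exponent is preserved, so the $\eps^{-7}$ rate for tabular CMDPs is not forced by the Uniform-PAC criterion once mixtures are allowed.
For richer classes there is a real price, and with $\sqrt K$ regret the worst exponent is $(3+\sqrt5)/2$.

\paragraph{Limitation and Future Work.}
Our guarantees concern the announced mixture, and the component that is drawn may be poor.
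Corollary~\ref{cor} therefore does not subsume results for Markov policies in particular classes, such as that of \citet{kitamura24}.
Blind mode adds only sampling and the storage of proposals to the cost of the base algorithm, but forecast mode enumerates covers and is not computationally efficient in general.
The lower bounds use specially built classes with countably many actions, and a given class may well admit a better bound than the worst case.
We do not know whether the factor $\bgap^{-1/2}$ is needed, or whether Theorem~\ref{thm:param} stays tight when $L$ is the entropy of the models rather than of their values.

\begin{thebibliography}{99}\small
\bibitem[Altman(1999)]{altman} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall, 1999.
\bibitem[Dann et~al.(2017)]{dann17} C.~Dann, T.~Lattimore, and E.~Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. \emph{NeurIPS}, 2017.
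\bibitem[Dann et~al.(2019)]{dann19} C.~Dann, L.~Li, W.~Wei, and E.~Brunskill. Policy certificates: Towards accountable reinforcement learning. \emph{ICML}, 2019.
\bibitem[Ding et~al.(2023)]{ding} D.~Ding, C.-Y.~Wei, K.~Zhang, and A.~Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700, 2023.
\bibitem[Efroni et~al.(2020)]{efroni} Y.~Efroni, S.~Mannor, and M.~Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
\bibitem[Fiegel et~al.(2025)]{fiegel} C.~Fiegel, P.~M\'enard, T.~Kozuno, M.~Valko, and V.~Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. \emph{ICML}, 2025.
\bibitem[He et~al.(2021)]{he} J.~He, D.~Zhou, and Q.~Gu. Uniform-PAC bounds for reinforcement learning with linear function approximation. arXiv:2106.11612, 2021.
\bibitem[Kitamura et~al.(2024)]{kitamura24} T.~Kitamura, T.~Kozuno, M.~Kato, Y.~Ichihara, S.~Nishimori, A.~Sannai, S.~Sonoda, W.~Kumagai, and Y.~Matsuo. A policy gradient primal-dual algorithm for constrained MDPs with uniform PAC guarantees. arXiv:2401.17780, 2024.
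\bibitem[Kitamura et~al.(2025)]{kitamura25} T.~Kitamura, A.~Ghosh, T.~Kozuno, W.~Kumagai, K.~Kasaura, K.~Hoshino, Y.~Hosoe, and Y.~Matsuo. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. arXiv:2502.10138, 2025.
\bibitem[Li et~al.(2023)]{li23} D.~Li, R.~Huang, C.~Shen, and J.~Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. \emph{ICML}, 2023.
\bibitem[Liu et~al.(2021)]{liu21} T.~Liu, R.~Zhou, D.~Kalathil, P.~R.~Kumar, and C.~Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. arXiv:2106.02684, 2021.
\bibitem[Liu et~al.(2022)]{liu22} Q.~Liu, A.~Chung, C.~Szepesv\'ari, and C.~Jin. When is partially observable reinforcement learning not scary? \emph{COLT}, 2022.
\bibitem[Liu et~al.(2024)]{liu24} J.~Liu, Y.~Li, R.~Wang, and L.~F.~Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711, 2024.
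\bibitem[M\"uller et~al.(2024)]{muller} A.~M\"uller, P.~Alatur, V.~Cevher, G.~Ramponi, and N.~He. Truly no-regret learning in constrained MDPs. arXiv:2402.15776, 2024.
\bibitem[Stradi et~al.(2024)]{stradi} F.~E.~Stradi, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Optimal strong regret and violation in constrained MDPs via policy optimization. arXiv:2410.02275, 2024.
\bibitem[Tran et~al.(2026)]{tran} N.~P.~Tran, T.~H.~M.~Huynh, T.~P.~Le, V.-T.~Nguyen, Q.~Nguyen, and L.~Tran-Thanh. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933, 2026.
\bibitem[Vovk et~al.(2005)]{vovk} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Wu et~al.(2023)]{wu23} Y.~Wu, J.~He, and Q.~Gu. Uniform-PAC guarantees for model-based RL with bounded eluder dimension. \emph{UAI}, 2023.
\bibitem[Zhou(2026)]{zhou} Z.~Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.
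\bibitem[Zuo et~al.(2026)]{zuo} Q.~Zuo, Z.~Wang, and F.~He. FlexDOME: Efficient primal-dual policy optimization with constant strong constraint violation in online CMDPs. arXiv:2602.10917, 2026.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Uniform-PAC and Per-Episode Guarantees.}
Uniform-PAC bounds are known for tabular MDPs \citep{dann17,dann19}, linear MDPs \citep{he}, and model classes of bounded eluder dimension \citep{wu23}.
All of them rely on confidence widths that shrink along the run.
Our forecasts carry no confidence width and need only a covering number.
\citet{dann17} showed that an algorithm with small regret need not be Uniform-PAC, and \citet{liu24} showed that a near-optimal Uniform-PAC algorithm need not have a near-optimal per-episode rate.
Both are statements about particular algorithms, whereas Theorems~\ref{thm:main}(b) and~\ref{thm:uli}(b) exclude every algorithm.
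The closest earlier reduction is that of \citet{liu24}, who obtain per-episode guarantees from adversarial bandit algorithms when there are finitely many arms.

\paragraph{Online CMDP Algorithms.}
Cancellation-free $\tO(\sqrt K)$ bounds are known for tabular CMDPs through linear programming \citep{efroni} and primal-dual policy optimization \citep{stradi}, and for linear CMDPs with or without strict feasibility \citep{kitamura25,zhou}.
Each of these methods can serve as our base algorithm.
Methods with last-iterate guarantees mostly build on the regularized Lagrangian of \citet{ding} and have slower rates.
The regret is $\tO(K^{0.93})$ in \citet{muller} and $\tO(K^{6/7})$ in \citet{kitamura24} and \citet{zuo}, the last with constant violation.
\citet{tran} allow function approximation and need $\tO(\eps^{-6})$ episodes for a prescribed accuracy.

\paragraph{Borrowed Techniques.}
Mixing an exploratory policy with a trusted one is common in safe and conservative exploration \citep{liu21,li23}.
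Theorem~\ref{thm:uli}(a) is the usual explore-or-exploit argument, which \citet{fiegel} use in games, and we include it to show that part (b) is sharp.
Choosing a forecast against which a set of bettors cannot profit is due to \citet{vovk}.
Combination locks and hidden state labels are standard devices in RL lower bounds.

\section{Useful Lemmas}

\begin{lemma}[Waiting times]\label{lem:wait}
Let $G_i$ be independent geometric variables on $\{1,2,\dots\}$ with means $1/q_i$, where $\sum_i1/q_i\le B$. Then $\sum_iG_i\le2B\ln(e/\delta')$ with probability at least $1-\delta'$.
\end{lemma}
\begin{proof}
Let $\lambda=1/(2B)$, so that $\lambda\le q_i/2$ for all $i$. Then
\[
\E e^{\lambda G_i}=\frac{q_i}{e^{-\lambda}-1+q_i}\le\frac1{1-\lambda/q_i}\le e^{2\lambda/q_i}.
\]
Hence $\E\exp(\lambda\sum_iG_i)\le e$, and Markov's inequality gives the claim.
\end{proof}

\begin{lemma}[Sum of large losses]\label{lem:tail}
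Let $\gamma\ge2$ and $\omega>0$. If $\#\{k:\Delta_k>x\}\le Ux^{-\gamma}$ for all $x\ge\omega$, then $\sum_k\Delta_k\one\{\Delta_k>\omega\}\le2U\omega^{1-\gamma}$.
\end{lemma}
\begin{proof}
The sum equals $\omega\,\#\{k:\Delta_k>\omega\}+\int_\omega^\infty\#\{k:\Delta_k>x\}\,dx$, and each term is at most $U\omega^{1-\gamma}$.
\end{proof}

\begin{lemma}[Nearly feasible policies]\label{lem:slater}
Under Assumption~\ref{as:slater}, $\Delta(\mu)\le\eps$ implies $v_M^0(\mu)\le v_M^\star+\eps/\bgap$.
\end{lemma}
\begin{proof}
Mix $\mu$ with the strictly feasible policy, giving the latter weight $w=\eps/(\eps+\bgap)$.
The mixture is feasible and has objective value at least $v_M^0(\mu)-w$.
\end{proof}

We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta'$ with probability at most $\delta'$.

\section{Proofs of the Upper Bounds}\label{app:upper}

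Fix $M\in\cM$ and an admissible schedule.
For a step $i$, write $\Delta_i=\Delta(\pi_i)$ and $e_i=\|\hv_i-v_M(\pi_i)\|_\infty$.
Define
\[
E_j=\frac{96}{\tau_j}\Big(\cH(\tau_j/32)+2\ln\frac1{\delta_j}\Big).
\]
In blind mode we instead set $\hD_i=\Delta_i$ and $e_i=E_j=0$ in the analysis.
This agrees with the weight in \eqref{eq:q}, because $\Delta_i\le1=\tau_j$.

\subsection{Failure Events and Their Probabilities}

\begin{lemma}[Forecast errors]\label{lem:forecast}
With probability at least $1-\delta/4$, for every $j$,
\[
\sum_{i\text{ in epochs }j,\,j+1,\,\dots}e_i\,\one\{e_i>\tau_j/4\}\le E_j .
\]
\end{lemma}
\begin{proof}
Only forecast mode needs a proof.
Fix $m$ and a map $f\in\mathcal F_m$ within $2^{-m}$ of $v_M$.
Consider a step $i$ in which the bettor $(m,f)$ is active.
Let $\psi$ be its subgradient and $z_i=(\|f(\pi_i)-\hv_i\|_\infty-2^{-m})_+\le1$.
By the chain rule for subgradients,
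\[
\|\psi\|_1=z_i,\qquad\langle\psi,f(\pi_i)-\hv_i\rangle=z_i(z_i+2^{-m}).
\]
Let $\xi=\frac14\langle\psi,y_i-\hv_i\rangle$, so $|\xi|\le z_i/4$.
Given the past, $y_i$ has mean $v_M(\pi_i)$, and therefore
\[
\E\xi\ge\tfrac14\big(z_i(z_i+2^{-m})-z_i2^{-m}\big)=\tfrac14z_i^2 .
\]
Since $1/(1+\xi)\le1-\xi+\frac43\xi^2$ for $|\xi|\le\frac14$, we obtain $\E[1/(1+\xi)]\le1-z_i^2/6\le\exp(-z_i^2/6)$.

It follows that $\exp(\sum_iz_i^2/6)$, multiplied by the ratio of the bettor's initial capital to its current capital, is a nonnegative supermartingale that starts at $1$.
All capitals stay positive and sum to $1$, so the current capital is at most $1$.
Also $z_i\ge(e_i-2^{1-m})_+$.
Ville's inequality now gives, with probability at least $1-\delta_m$,
\begin{equation}\label{eq:square}
\sum_{i\text{ in epochs}\ge m}(e_i-2^{1-m})_+^2
\le6\ln\frac{m(m+1)|\mathcal F_m|}{\delta_m}
\le6\Big(\cH(2^{-m})+2\ln\frac1{\delta_m}\Big).
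\end{equation}
As $\sum_m\delta_m=\delta/4$, we may assume that \eqref{eq:square} holds for all $m$.

Fix $j$ and put $a=\tau_j/4$. If $a\ge1$, the sum in the lemma is zero.
Otherwise choose $m$ with $a/8<2^{-m}\le a/4$.
Since $a\ge8\eps_j$, we have $m\le j$.
If $e_i>a$, then $e_i-2^{1-m}\ge e_i/2$, so $e_i\le e_i^2/a\le4(e_i-2^{1-m})^2/a$.
Summing, and using \eqref{eq:square} with $2^{-m}>\tau_j/32$ and $\delta_m\ge\delta_j$, proves the lemma.
\end{proof}

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-3\delta/4$, the conclusion of Lemma~\ref{lem:forecast} holds and, for every epoch $j$ and every step $i$ in it,
\begin{equation}\label{eq:good}
\sum_{i'\text{ in epoch }j}\Delta_{i'}\le\eps_jT_j,\qquad
\Delta(\mu_j)\le2\eps_j,\qquad
\Delta_i-e_i\le\hD_i\le\Delta_i+e_i+\tau_j/4 .
\end{equation}
\end{lemma}
\begin{proof}
By the choice of $T_j$, the first inequality holds in all epochs with probability at least $1-\delta/4$.
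By convexity it gives $\Delta(\mu_{j+1})\le\eps_j=2\eps_{j+1}$, and $\Delta(\mu_1)\le1=2\eps_1$ is trivial.

The last pair of inequalities is trivial in blind mode.
In forecast mode, the Azuma--Hoeffding inequality and $T_j\ge\eps_j^{-2}\ln(2/\delta_j)$ show that the average of $y_i^0$ in epoch $j$ is within $\eps_j$ of $v_M^0(\mu_{j+1})$, for all $j$, with probability at least $1-\delta/4$.
Together with Lemma~\ref{lem:slater}, this gives
\[
v_M^\star\le u_{j+1}\le v_M^\star+3\eps_j+\eps_j/\bgap\le v_M^\star+8\eps_{j+1}/\bgap\le v_M^\star+\tau_{j+1}/4 .
\]
Likewise $v_M^\star\le u_1=1\le v_M^\star+\tau_1/4$.
Comparing \eqref{eq:q} with the definition of the loss finishes the proof.
\end{proof}

\subsection{Mistake Count Analysis}

\begin{lemma}\label{lem:count}
For $\ell\ge1$, let $\eps=2^{-\ell}$, $J=\min\{j:\eta_j\le\eps/4\}$, and
\begin{equation}\label{eq:B}
B_\ell=\sum_{j\le\ell+1}\frac{\tau_j}{\eta_j}T_j+\frac4\eps\sum_{j\le J}\big(\eps_jT_j+E_j\big).
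\end{equation}
With probability at least $1-\delta$, the event of Lemma~\ref{lem:good} holds and, for all $\ell$, at most $2B_\ell\ln(e/\delta_\ell)$ episodes lie in epochs $1,\dots,\ell+1$ or have loss above $2^{-\ell}$.
\end{lemma}
\begin{proof}
The algorithm uses neither the durations of the steps nor the trajectories of $\mu_j$.
We may therefore generate the whole sequence of steps first, and then draw their durations as independent geometric variables with means $1/q_i$.
Condition on a sequence of steps in the event of Lemma~\ref{lem:good}.

Fix $\ell$. Call a step \emph{counted} if it lies in an epoch $j\le\ell+1$ or if its announced mixture has loss above $\eps$.
By Lemma~\ref{lem:wait} and a union bound over $\ell$, it suffices to show that $\sum1/q_i\le B_\ell$ over the counted steps.
Note that $J\ge\ell+2$, because $\eta_j\ge\eps_j$.
Both cases of \eqref{eq:q} satisfy
\begin{equation}\label{eq:qprop}
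q_i\le\eta_j/\tau_j\qquad\text{and}\qquad q_i\hD_i\le\eta_j .
\end{equation}

\emph{Early epochs, $j\le\ell+1$.}
If $\hD_i>\tau_j$, then \eqref{eq:good} gives
\[
\hD_i\le\Delta_i+e_i\one\{e_i>\tau_j/4\}+\tau_j/2\le\Delta_i+e_i\one\{e_i>\tau_j/4\}+\hD_i/2 .
\]
The steps of epoch $j$ with $\hD_i>\tau_j$ thus contribute $\sum\hD_i/\eps_j\le2(\eps_jT_j+E_j)/\eps_j$.
This is at most $4(\eps_jT_j+E_j)/\eps$, since $\eps_j\ge\eps/2$.
The other steps of the epoch contribute at most $T_j\tau_j/\eta_j$.

\emph{Middle epochs, $\ell+2\le j<J$.}
The announced mixture has loss at most $2\eps_j+q_i\Delta_i\le\eps/2+q_i\Delta_i$.
A counted step therefore has $q_i\Delta_i>\eps/2$, that is, $1/q_i<2\Delta_i/\eps$.
Epoch $j$ contributes at most $2\eps_jT_j/\eps$.

\emph{Late epochs, $j\ge J$.}
Again a counted step has $q_i\Delta_i>\eps/2$.
By \eqref{eq:good} and \eqref{eq:qprop}, $q_i\Delta_i\le\eta_j+q_ie_i\le\eps/4+q_ie_i$, so $q_ie_i>\eps/4$.
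This gives both $1/q_i<4e_i/\eps$ and
\[
e_i>\frac\eps4\cdot\frac{\tau_j}{\eta_j}\ge\frac\eps4\cdot\frac{\tau_J}{\eta_J}\ge\tau_J .
\]
By Lemma~\ref{lem:forecast}, all late epochs together contribute at most $4E_J/\eps$.

The three contributions sum to at most $B_\ell$.
\end{proof}

Since $\Mis$ is nonincreasing, it remains to bound $B_\ell$ for $\eps=2^{-\ell}$.
We have $T_j=\tO(C\eps_j^{-\alpha})$.
Every schedule below satisfies $\eta_j\ge\eta_{j-1}/2$, so $\eta_J>\eps/8$, and $J$ is logarithmic in $1/\eps$ and the other parameters.

\subsection{Proof of Theorem~\ref{thm:main}(a)}

If $p<\alpha-2$, replace $p$ by $\alpha-2$. This keeps both the entropy bound and $\beta$, and \eqref{eq:beta} now holds in all cases. Set
\[
\eta_j=\eps_j^{(\alpha-1)/(\beta-1)},\qquad
\tau_j=\begin{cases}32\,\bgap^{-1}\,\eps_j^{(\alpha-1)/(p+1)}&\text{if }p<\infty,\\1&\text{if }p=\infty.\end{cases}
\]
Both exponents lie in $(0,1]$.
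By \eqref{eq:beta}, $\tau_j/\eta_j$ equals $\eps_j^{-(\beta-\alpha)}$ times a constant that is at least $1$.
The schedule is therefore admissible, and the first sum in \eqref{eq:B} is $\tO(\eps^{-\beta})$.

Next, $\eps_jT_j=\tO(\eps_j^{1-\alpha})$.
For $p<\infty$ we have $E_j=\tO(\tau_j^{-p-1}+\tau_j^{-1})=\tO(\eps_j^{1-\alpha})$, and for $p=\infty$ we have $E_j=0$.
The second term of \eqref{eq:B} is thus
\[
\tO\big(\eps^{-1}\eps_J^{1-\alpha}\big)=\tO\big(\eps^{-1}\eta_J^{1-\beta}\big)=\tO(\eps^{-\beta}),
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:param}(a)}

Let $\kappa=\max\{32/\bgap,L/C\}$, $\tau_j=\kappa\eps_j$ and $\eta_j=\sqrt\kappa\,\eps_j$. This schedule is admissible.
The first sum in \eqref{eq:B} is $\tO(\sqrt\kappa\,C\eps^{-2})$.
Moreover $\eps_jT_j+E_j=\tO((C+L/\kappa)/\eps_j)=\tO(C/\eps_j)$ and $\eps_J>\eps/(8\sqrt\kappa)$, so the second term is also $\tO(\sqrt\kappa\,C\eps^{-2})$.
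Finally, $\sqrt\kappa\,C=O(\bgap^{-1/2}C+\sqrt{CL})$. \qed

\subsection{Proof of Theorem~\ref{thm:uli}(a)}

Use blind mode with $\eta_j=\eps_j$.
Every episode of epoch $j$ has loss at most $3\eps_j$.
By Lemma~\ref{lem:count} with $\ell=j$, the index of such an episode satisfies $k=\tO(\eps_j^{-\alpha-1})$.
Hence $\eps_j=\tO(k^{-1/(\alpha+1)})$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Locks with Traps}

Fix parameters
\begin{equation}\label{eq:params}
0<\eps\le D\le1/16,\qquad S\in\mathbb N,\qquad 1/S\le\theta\le\eps/D,
\end{equation}
and put $m=1/(200D^2)\ge1$, $T=Sm$ and $W=\lceil300T/\eps\rceil$.
A member of the family $\mathcal L(\eps,D,S,\theta)$ is specified by \emph{keys} $z_1=1$ and $z_2,\dots,z_{S+1}\in[W]$, and by \emph{trap indicators} $t_1,\dots,t_S\in\{0,1\}$ such that
\begin{equation}\label{eq:spread}
t_1+\dots+t_s\le2\theta s+5\qquad\text{for all }s\le S.
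\end{equation}
The horizon is $2$ and the action set is $\mathbb N^2$.
The second state consists of a bit $y$ and a message, which are independent given the first action. The return is $y$.
\begin{itemize}
\item After the action $(s,z_s)$ with $s\le S$, the bit has mean $\frac12-Dt_s$. The message is $z_{s+1}$ with probability $1/m$ and blank otherwise.
\item After the \emph{prize} action $(S+1,z_{S+1})$, the bit has mean $\frac12+\eps$ and the message is blank.
\item After any other action, the bit has mean $\frac12$ and the message is blank.
\end{itemize}
A policy whose first action has distribution $\nu$ has loss
\begin{equation}\label{eq:loss}
\eps\big(1-\nu(S+1,z_{S+1})\big)+D\sum_{s\le S}t_s\,\nu(s,z_s).
\end{equation}
The agent is in \emph{stage} $s$ if the last key it has received is $z_s$. It starts in stage $1$.

\begin{lemma}[Small regret and entropy]\label{lem:easy}
\begin{enumerate}
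\item[(a)] The algorithm that plays $(s,z_s)$ in stage $s$ needs no knowledge of the parameters. For $\delta\le1/2$, its regret is at most $\big(10\eps\min\{K,T\}+\sqrt K\big)\ln(2K/\delta)$ with probability at least $1-\delta$.
\item[(b)] The family has at most $((S+1)W+1)^{8\theta S}$ distinct value maps, and each is within $D$ of the constant $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\iota=\ln(2K/\delta)\ge1$ and $K'=\min\{K,T\}$.
Stage durations are geometric with mean $m$.
With probability at least $1-\delta/2$, each of the first $\min\{K,S\}$ stages lasts at most $\lceil m\iota\rceil\le2m\iota$ episodes.
Then at most $2\iota K'$ of the first $K$ episodes miss the prize, and the first term of \eqref{eq:loss} contributes at most $2\iota\eps K'$.

The number of stages completed in $K$ episodes is dominated by a binomial variable with mean $K/m$.
By a Chernoff bound it is at most $2K/m+\iota$ with probability at least $1-\delta/2$.
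So at most $2K'/m+2\iota$ of the stages $1,\dots,S$ are entered, and by \eqref{eq:spread} at most $4\theta K'/m+9\iota$ of them are traps.
The number of episodes spent in traps is at most
\[
\min\{K,\ 8\iota\theta K'+18m\iota^2\}\le8\iota\theta K'+\iota\sqrt{18mK}.
\]
As $D\theta\le\eps$ and $18mD^2\le1$, the second term of \eqref{eq:loss} contributes at most $8\iota\eps K'+\iota\sqrt K$.

(b) A value map is determined by the prize and at most $2\theta S+5$ trap actions, all in $[S+1]\times[W]$. Since $\theta S\ge1$, these are at most $8\theta S$ actions. Every action has mean within $D$ of $1/2$.
\end{proof}

Note that $\eps\min\{K,T\}\le(\eps^\alpha T)^{1/\alpha}K^{1-1/\alpha}$.
Hence any union of families with $T=O(C\eps^{-\alpha})$ has regret exponent $\alpha$ with constant $C$.

The next lemma says that an agent who reaches the prize quickly must put substantial weight on many traps.

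\begin{lemma}[Traps cannot be avoided]\label{lem:hard}
Let $n\le T/\eps$, and let $\cE\subseteq[0,1]^n$ be a measurable set of sequences, each of which has an entry at most $\eps/2$.
Suppose that an algorithm's first $n$ losses lie in $\cE$ with probability at least $0.99$ in every member of $\mathcal L(\eps,D,S,\theta)$. Then:
\begin{enumerate}
\item[(a)] $n\ge T/2$.
\item[(b)] For all $\omega_1,\dots,\omega_n\ge0$ with $\sum_k\omega_k\le DT/8$, some $(\Delta_1,\dots,\Delta_n)\in\cE$ satisfies
\[
\sum_{k\le n}\Delta_k\one\{\Delta_k>\omega_k\}\ge\theta DT/16 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $z_2,\dots,z_{S+1}$ uniformly from $[W]$ and $t_1,\dots,t_S$ from $\mathrm{Bernoulli}(\theta)$, all independently.
The process $\exp(t_1+\dots+t_s-2\theta s)$ is a supermartingale, so \eqref{eq:spread} fails with probability at most $e^{-5}<0.01$.

\emph{Step 1: guessing does not help.}
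Run the algorithm for $n$ episodes in a modified environment, in which every action $(s',z)$ with $s'$ above the current stage yields a fair bit and a blank message.
Losses are still defined by \eqref{eq:loss}.
In this run, the keys not yet received are uniform given the history.
So the announced policies put expected total mass at most $n/W\le1/300$ on the actions $(s',z_{s'})$ above the current stage.
The probability that such an action is drawn is at most $1/300$, and the probability that one ever has mass at least $1/2$ is at most $2/300$.

Couple the modified and real runs so that they agree until such an action is drawn.
Let $G$ be the event that \eqref{eq:spread} holds, that neither of the two events above occurs, and that the real losses lie in $\cE$.
Then $\PP(G)\ge0.97$.
From here on, all quantities refer to the modified run.
On $G$ some loss is at most $\eps/2$, so the prize has mass at least $1/2$ in that episode.
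Its key must then have been received, which means that all $S$ stages were completed.

Let $q_k$ be the mass on $(s,z_s)$ in episode $k$ if the current stage is $s\le S$, and let $q_k=0$ in stage $S+1$.
Episode $k$ completes a stage with conditional probability $q_k/m$.
Hence $0.97S\le n/m$, which proves (a).

\emph{Step 2: many stages are traversed quickly.}
Call episode $k$ \emph{fast} if $Dq_k>\omega_k$.
Call a stage \emph{heavy} if the sum of $q_k$ over its fast episodes is at least $m/4$.
The expected number of stages completed in an episode that is not fast is at most $\sum_k\omega_k/(Dm)\le S/8$.

Fix a stage, and mark those of its fast episodes for which the running sum of $q_k$ over its fast episodes, including the current one, is below $m/4$.
Whether an episode is marked is determined before its action is drawn, and the marked episodes have total mass below $m/4$.
So the stage is completed in a marked episode with probability at most $1/4$.
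A stage completed in an unmarked fast episode is heavy. Therefore
\begin{equation}\label{eq:heavy}
\sum_{s\le S}\PP(s\text{ is heavy})\ge\big(0.97-\tfrac18-\tfrac14\big)S=0.595\,S .
\end{equation}

\emph{Step 3: heavy stages cannot avoid the traps.}
Fix $s$, and condition on all keys and on $t_{s'}$ for $s'\ne s$.
Compare the laws of the interaction under $t_s=1$ and $t_s=0$, stopped at the end of stage $s$ or after episode $n$.
They differ only in the bits observed when $(s,z_s)$ is drawn during stage $s$.
Each such draw ends the stage with probability $1/m$, so the expected number of draws is at most $m$.
Since $\mathrm{KL}(\mathrm{Bernoulli}(\frac12-D)\,\|\,\mathrm{Bernoulli}(\frac12))\le4D^2$, the chain rule bounds the divergence between the two laws by $4D^2m=1/50$.
By Pinsker's inequality their total variation distance is at most $0.1$.
The stopped interaction determines whether $s$ is heavy, so
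\[
\PP(s\text{ is heavy and }t_s=1)\ge\theta\big(\PP(s\text{ is heavy})-0.1\big).
\]

Let $Y$ be the number of heavy stages that are traps. By \eqref{eq:heavy}, $\E Y\ge0.495\,\theta S$.
Since $Y\le\sum_st_s$ and $\theta S\ge1$, we have $\E Y^2\le2(\theta S)^2$.
The Cauchy--Schwarz inequality gives $\E[Y\one_{G^c}]\le\sqrt{0.06}\,\theta S<0.245\,\theta S$.
Hence some outcome in $G$ has $Y\ge\theta S/4$.
Its loss sequence lies in $\cE$, and each fast episode in a trap has $\Delta_k\ge Dq_k>\omega_k$.
These episodes contribute at least $D\cdot(m/4)\cdot(\theta S/4)=\theta DT/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uli}(b)}\label{app:uli}

For $\eps=2^{-j}$, set
\[
D=\tfrac1{16}\exp\big(-\sqrt{\ln(1/\eps)}\big),\qquad S=\lceil200D^2\eps^{-\alpha}\rceil,\qquad\theta=1/S .
\]
For all large $j$ we have $\eps\le D$.
This implies $S\ge D/\eps$, so \eqref{eq:params} holds, and it implies $\eps^{-\alpha}\le T\le2\eps^{-\alpha}$.
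Let $\cM$ be the union of these families.
It has regret exponent $\alpha$ by Lemma~\ref{lem:easy}(a).

At scale $r$, the constant $1/2$ covers all families with $D\le r$.
The others have $\ln(1/\eps)\le\ln^2(1/r)$, and each has $\exp(O(\ln(1/\eps)))$ value maps by Lemma~\ref{lem:easy}(b).
Hence $\cH(r)=O(\ln^2(2/r))$.

Suppose that an algorithm guarantees $\Delta(\pi^k)\le\omega_k:=Uk^{-1/\gamma}$ for all $k$ with probability $0.99$.
We may assume $2\le\gamma<\alpha+1$.
Take $n=\lceil(2U/\eps)^\gamma\rceil$, so that $\omega_n\le\eps/2$, and let $\cE$ consist of the sequences with $\Delta_k\le\omega_k$ for all $k\le n$.
As $\eps\to0$, we have $n=o(T/\eps)$ and $\sum_{k\le n}\omega_k=O(\eps^{1-\gamma})=o(DT)$, because $D=\eps^{o(1)}$.
For small $\eps$, Lemma~\ref{lem:hard}(b) therefore gives a sequence in $\cE$ with some $\Delta_k>\omega_k$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

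Suppose that $F(x)=Ux^{-\gamma}$ is a Uniform-PAC bound on the class chosen below, with $\gamma<\beta$.
For a family in that class with prize $\eps$, let $n=\lfloor U(2/\eps)^\gamma\rfloor+1$.
Let $\cE$ consist of the sequences in $[0,1]^n$ that have at most $Ux^{-\gamma}$ entries above $x$, for every $x>0$.
Each such sequence has an entry at most $\eps/2$.
Both classes below have $T=\Theta(\eps^{-\alpha})$, and $\gamma<\alpha+1$.
Hence $n\le T/\eps$ for small $\eps$, and Lemma~\ref{lem:hard} applies.

\emph{Case $p\le\alpha-2$.}
Use the class of Appendix~\ref{app:uli}.
Lemma~\ref{lem:hard}(a) gives $n\ge\eps^{-\alpha}/2$ for arbitrarily small $\eps$. So $\gamma\ge\alpha=\beta$, a contradiction.

\emph{Case $p>\alpha-2$.}
We may assume $\gamma\ge\alpha$. For $\eps=2^{-j}$, set
\[
D=\tfrac1{16}\,\eps^{(\alpha-1)/(p+1)},\qquad S=\lceil200D^2\eps^{-\alpha}\rceil,\qquad\theta=\eps/D ,
\]
where $D=1/16$ if $p=\infty$.
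Since $(\alpha-1)/(p+1)<1$, we have $\eps\le D$ for all large $j$.
As before, this gives \eqref{eq:params} and $\eps^{-\alpha}\le T\le2\eps^{-\alpha}$.
The union $\cM$ of these families has regret exponent $\alpha$.

If $p<\infty$, then $\theta S=\Theta(D\eps^{1-\alpha})=\Theta(D^{-p})$.
Only $O(\ln(2/r))$ families have $D>r$, and in each of them $S$ and $W$ are polynomial in $1/r$.
Lemma~\ref{lem:easy}(b) gives $\cH(r)=\tO(r^{-p})$.

Apply Lemma~\ref{lem:hard}(b) with all thresholds equal to $\omega=DT/(8n)=\Theta(D\eps^{\gamma-\alpha})$.
Together with Lemma~\ref{lem:tail}, it gives $\eps T/16\le2U\omega^{1-\gamma}$.
Comparing the exponents of $\eps$ as $\eps\to0$, we obtain
\[
\alpha-1\le(\gamma-1)\Big(\frac{\alpha-1}{p+1}+\gamma-\alpha\Big),
\qquad\text{that is,}\qquad
\gamma-\alpha\ge(\alpha-1)\Big(\frac1{\gamma-1}-\frac1{p+1}\Big).
\]
By \eqref{eq:beta} and monotonicity, $\gamma\ge\beta$. This is a contradiction. \qed

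\subsection{Proof of Theorem~\ref{thm:param}(b)}

Let $\kappa=\max\{1,L/C\}$. For each $D\in\{2^{-4},2^{-5},\dots\}$, set
\[
\eps=D/\kappa,\qquad S=\lceil C\kappa^2\rceil,\qquad\theta=L/S .
\]
Since $1\le L\le C\kappa$, condition \eqref{eq:params} holds. Also $C/200\le\eps^2T\le C/100$.
By Lemma~\ref{lem:easy}, the union of these families has the stated regret and entropy.

Fix $D$ and a Uniform-PAC bound $F$, and let $U=\sup\{x^2F(x):\eps/2\le x\le2D\}$.
As $\eps/2\ge D/(2L)$, it suffices to show $U=\Omega(C+\sqrt{CL})$.
Let $n=\lfloor F(\eps/2)\rfloor+1\le8U/\eps^2$.
If $n>\kappa T/4$, then $U\ge C\kappa/6400=\max\{C,L\}/6400$, and we are done.

Otherwise $n\le T/\eps$ and $\omega:=DT/(8n)\ge\eps/2$.
Let $\cE$ consist of the sequences in $[0,2D]^n$ that have at most $F(x)$ entries above $x$, for every $x\in(0,1]$.
All losses in this family are at most $2D$, so Lemma~\ref{lem:hard} applies.
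Part (a) gives $U\ge\eps^2T/16\ge C/3200$.
Part (b) and Lemma~\ref{lem:tail} give
\[
\frac{L}{3200D}=\frac{\theta DT}{16}\le\frac{2U}\omega=\frac{16Un}{DT}\le\frac{128U^2}{D\eps^2T}\le\frac{25600\,U^2}{DC}.
\]
Hence also $U=\Omega(\sqrt{CL})$. \qed

\subsection{Proof of Theorem~\ref{thm:markov}}

Let $d=H-3$.
An MDP in the class has parameters $\eps\in\{2^{-1},2^{-2},\dots\}$ and $W\in\mathbb N$, which are visible in every state after the first.
It has a secret key $z\in[W]$ and secret bits $c_{h,i}$ for $h\in[d]$ and $i\in[W]$.
An episode proceeds as follows.
\begin{itemize}
\item The first action is a guess of $z$. The second state shows whether the guess was correct, and pays $\eps$ if so.
\item Then come $d$ lock steps with actions $a_1,\dots,a_d\in\{0,1\}$, where action $0$ pays $1/(2d)$ and action $1$ pays nothing. Let $\sigma_h=\prod_{h'<h}a_{h'}$. The state at lock step $h$ is $(i,\,c_{h,i}\oplus\sigma_h)$, with a fresh uniform index $i\in[W]$.
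\item If all lock actions were $1$, the last state displays $z$ with probability $\eps$. Otherwise it is blank.
\end{itemize}
Given the secret bits, the state determines $\sigma_h$, so this is an MDP. The loss of a policy is
\[
\eps\,\PP(\text{wrong guess})+\frac1{2d}\sum_{h=1}^d\PP(a_h=1).
\]

\emph{Regret.}
The first episode reveals $\eps$.
If $K\le\eps^{-2}$, always playing $0$ has regret at most $1+\sqrt K$.
Otherwise, play $1$ at all lock steps until $z$ is displayed, and play optimally afterwards.
With probability at least $1-\delta$, this costs at most $2+\eps^{-1}\ln(1/\delta)\le2+\sqrt K\ln(1/\delta)$.

\emph{Lower bound.}
Suppose that an algorithm announces Markov policies and is Uniform-PAC with $F(x)=Ux^{-\gamma}$, where $0<\gamma<d$.
Write $\Delta_k=\Delta(\pi^k)$. On its success event,
\[
\sum_k(2\Delta_k)^d=2^d\int_0^1d\,x^{d-1}\Mis(x)\,\mathrm dx\le\frac{2^ddU}{d-\gamma}=:B .
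\]
Fix $\eps\le1/(4B)$ and $n=\lfloor U(2/\eps)^\gamma\rfloor+1$.
Draw the key and the secret bits independently and uniformly, and let $W\to\infty$.

Consider an episode $k\le n$, and let $\pi^k_h$ denote its action rule at lock step $h$. Put
\[
q_h^\sigma=\frac1W\sum_{i=1}^W\pi_h^k\big(1\mid i,\,c_{h,i}\oplus\sigma\big),\qquad\sigma\in\{0,1\}.
\]
Given the history, the bits $c_{h,i}$ at indices not yet seen are independent and uniform.
Their terms in $q_h^1-q_h^0$ are thus independent and centered, and at most $n$ indices have been seen.
Hence $\E|q_h^1-q_h^0|\le n/W+W^{-1/2}=o(1)$.

Because the policy is Markov, all lock actions equal $1$ with probability $\prod_hq_h^1$, while $\PP(a_h=1)$ lies between $q_h^0$ and $q_h^1$.
By the inequality of arithmetic and geometric means,
\[
\prod_hq_h^1\le\prod_h\PP(a_h=1)+\sum_h|q_h^1-q_h^0|\le(2\Delta_k)^d+\sum_h|q_h^1-q_h^0| .
\]
Sum this over the episodes $k\le n$ with $\sum_{k'\le k}(2\Delta_{k'})^d\le B$.
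Given the MDP, this condition is determined before episode $k$ is run, and on the success event it holds for all $k$.
So the probability that the algorithm succeeds and $z$ is displayed within $n$ episodes is at most $\eps B+o(1)\le1/4+o(1)$.

On the success event, some episode $k\le n$ has loss at most $\eps/2$, and so puts mass at least $1/2$ on the guess $z$.
Couple the run with one in which no guess is confirmed and nothing is displayed. That run is independent of $z$.
Within $n$ episodes it guesses $z$ with probability at most $n/W$, and it puts mass at least $1/2$ on $z$ with probability at most $2n/W$.
So the algorithm succeeds without a display with probability at most $3n/W=o(1)$.
Altogether $0.99\le1/4+o(1)$, a contradiction. \qed

\end{document}
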